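\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{The policy iteration algorithm for discounted Markov decision processes without continuity or compactness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On Borel spaces, the improvement step of the policy iteration (PI) algorithm meets a measurability problem. Vega-Amaya and Luque-V\'{a}squez overcame it for semicontinuous models by means of a smoothing step. This note removes all their continuity and compactness conditions. It assumes only the usual semianalytic measurability of the model and a Lyapunov growth condition with modulus $\gamma<1$. The new smoothing step replaces the current cost function by a lower semianalytic majorant, which is chosen using only the Lyapunov function and the cost functions already found. The resulting stationary policies are universally measurable and their costs are nonincreasing. If the improvement tolerances decrease fast enough, these costs converge to the optimal value in the weighted norm at the linear rate
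\[
\rho=\min_{m\geq1}(\gamma+\gamma^{m})^{1/m}<1.
\]
A second result shows that no rule choosing a majorant from these data guarantees a better rate for all the policies allowed by the improvement step. The rate $\gamma$ is recovered if the smoothing step may also use the outcome of the previous minimization.
\end{abstract}

\section{Introduction}

Howard's policy iteration (PI) algorithm \cite{Howard,Put94} alternates between evaluating a stationary policy and improving it by a one-step minimization. For general Borel spaces it is not clear that the second operation can be repeated. The measurable selection theorems apply to lower semianalytic functions, whereas the cost of the selected policy may be merely universally measurable. This difficulty goes back to Blackwell, Freedman and Orkin \cite[p. 940]{BFO} and to Bertsekas and Shreve \cite[p. 232]{BS}.

Two ways around it are closest to this note. Yu and Bertsekas \cite{Yu15} work without continuity conditions, and treat bounded discounted costs as well as undiscounted costs of one sign. Their method mixes value and policy iteration: the evaluation step is replaced by an optimal stopping problem, and successive policies need not improve on one another. Vega-Amaya and Luque-V\'{a}squez \cite{VL} keep the exact evaluation step and perform the improvement on the lower semicontinuous envelope of the cost function. Under a Lyapunov condition with modulus $\gamma$, they prove that the costs decrease to the optimal value at rate $\gamma$ \cite[Theorem 4.2 and Corollary 4.3]{VL}. They need a lower semicontinuous one-step cost, a weakly continuous transition law, compact and upper semicontinuous action sets, and continuity of the Lyapunov function and of its one-step expectation. Recent work on PI in general spaces also relies on additional structure. In \cite{PSY} geometric convergence is proved for any PI sequence that exists, and existence for Markov decision processes is obtained with finitely many actions or a strong Feller kernel. In \cite{WLH} the disturbances are taken countably valued to avoid the measurability problem.

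The present note shows that the scheme of \cite{VL} (evaluate, smooth, improve) works under the Lyapunov condition alone. The obstacle is that a function has, in general, neither a greatest lower semianalytic minorant nor a least lower semianalytic majorant. A majorant that is merely closest in norm is not an adequate substitute (Remark \ref{memory}). The remedy is to choose a majorant that exceeds, as little as possible, \emph{each of the cost functions found so far}. This step makes no use of the one-step cost, the transition law or the dynamic programming operator, so it contains no value iteration. It is an existence statement, not a numerical procedure.

Specifically, with sufficiently small tolerances in the improvement step, the costs decrease to the optimal value at the linear rate $\rho=\min_{m}(\gamma+\gamma^{m})^{1/m}$ (Theorem \ref{PIA} and Corollary \ref{LC}). The underlying estimate reduces to that of \cite{VL} when the cost functions are Borel measurable and the tolerances are zero. The number $\rho$ is larger than $\gamma$, and this loss is unavoidable: no rule that chooses a majorant from the past cost functions guarantees a better rate for all the policies allowed by the improvement step (Theorem \ref{sharp}). On the other hand, if the smoothing step may also use the function produced by the previous minimization, the rate $\gamma$ holds, again with no continuity or compactness condition (Corollary \ref{LC}(b)).

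\section{Markov decision model}

The setting is that of \cite[Part II]{BS}. A real function $u$ on an analytic set is \emph{lower semianalytic} if $\{u<r\}$ is analytic for every $r\in\mathbb{R}$. The control model $(X,A,\{A(x):x\in X\},Q,C)$ consists of: (a) Borel spaces $X$ and $A$ of states and actions; (b) nonempty sets $A(x)\subset A$ such that $\mathbb{K}:=\{(x,a):x\in X,a\in A(x)\}$ is analytic; (c) a Borel measurable stochastic kernel $Q$ on $X$ given $X\times A$; (d) a lower semianalytic one-step cost $C:\mathbb{K}\rightarrow\mathbb{R}$. Every model with Borel measurable data is of this kind, since a kernel given on a Borel set $\mathbb{K}$ extends to $X\times A$.

Let $\Pi$ be the class of universally measurable policies, possibly randomized and history dependent. Let $\mathbb{F}$ be the class of universally measurable functions $f:X\rightarrow A$ with $f(x)\in A(x)$ for all $x$; these are identified with stationary policies. For a discount factor $\alpha\in(0,1)$ put
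\[
V_{\pi}(x):=E_{x}^{\pi}\sum_{k=0}^{\infty}\alpha^{k}C(x_{k},a_{k}),\qquad V_{\ast}(x):=\inf_{\pi\in\Pi}V_{\pi}(x).
\]
A policy $\pi$ is optimal if $V_{\pi}=V_{\ast}$. As usual, write
\[
Qu(x,a):=\int_{X}u(y)Q(dy|x,a),
\]
and, for $f\in\mathbb{F}$, $C_{f}(x):=C(x,f(x))$ and $Q_{f}u(x):=Qu(x,f(x))$. Universal measurability is preserved by these compositions and integrals \cite[Propositions 7.44 and 7.46]{BS}. The other measurability facts needed are the following.

\begin{proposition}
\label{meas}(\cite[Lemma 7.30, Propositions 7.47, 7.48 and 7.50]{BS})

(a) Borel functions are lower semianalytic, and lower semianalytic functions are universally measurable. Sums, nonnegative multiples, countable infima and pointwise limits of sequences of lower semianalytic functions are lower semianalytic.

(b) If $u$ is lower semianalytic on $X$ and $Q(\cdot|x,a)$-integrable for all $(x,a)\in\mathbb{K}$, then $Qu$ is lower semianalytic on $\mathbb{K}$.

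(c) Let $q$ be lower semianalytic on $\mathbb{K}$, with $q^{\ast}(x):=\inf_{a\in A(x)}q(x,a)$ finite for all $x$. Then $q^{\ast}$ is lower semianalytic. For each $\varepsilon>0$ there is $g\in\mathbb{F}$ such that $q(x,g(x))\leq q^{\ast}(x)+\varepsilon$ for all $x$, and $q(x,g(x))=q^{\ast}(x)$ whenever the infimum is attained.
\end{proposition}

\section{Lyapunov condition and preliminary results}

The only hypothesis on the model is the growth condition of \cite[Condition 3.1]{VL}; see also \cite[Chapter 8]{HL99}.

\begin{condition}
\label{GC}There are constants $M>0$, $\beta\geq1$ and a Borel function $W:X\rightarrow[1,\infty)$ such that:

(a) $|C(x,a)|\leq MW(x)$ on $\mathbb{K}$;

(b) $QW(x,a)\leq\beta W(x)$ on $\mathbb{K}$;

(c) $\gamma:=\alpha\beta<1$.
\end{condition}

Let $B_{W}(X)$ be the Banach space of universally measurable functions $u$ with $\|u\|_{W}:=\sup_{x}|u(x)|/W(x)<\infty$. Its lower semianalytic members form a closed subset, denoted by $S_{W}(X)$. For $u\in B_{W}(X)$ and $f\in\mathbb{F}$ define
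\[
T_{f}u:=C_{f}+\alpha Q_{f}u,\qquad Tu(x):=\inf_{a\in A(x)}[C(x,a)+\alpha Qu(x,a)].
\]
No measurability of $Tu$ is claimed for general $u\in B_{W}(X)$. Such functions will appear in pointwise inequalities but will never be integrated.

\begin{remark}
\label{FP1}Suppose that Condition \ref{GC} holds, and let $u,v\in B_{W}(X)$, $f\in\mathbb{F}$.

(a) If $c\geq0$ and $u\leq v+cW$, then
\[
T_{f}u\leq T_{f}v+\gamma cW\quad\text{and}\quad Tu\leq Tv+\gamma cW.
\]

(b) Thus $T_{f}$ is a monotone contraction on $B_{W}(X)$, with fixed point $V_{f}=\sum_{k}\alpha^{k}Q_{f}^{k}C_{f}$. In particular, $TV_{f}\leq T_{f}V_{f}=V_{f}$.

(c) If $T_{f}v\leq v$, then $T_{f}^{k}v$ decreases to $V_{f}$; hence $V_{f}\leq T_{f}v$.
\end{remark}

The next result is standard; the short proof is included to cover unbounded costs.

\begin{theorem}
\label{FP2}Under Condition \ref{GC}, $T$ maps $S_{W}(X)$ into itself, and $V_{\ast}$ is its unique fixed point in $S_{W}(X)$.
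\end{theorem}

\begin{proof}
By Proposition \ref{meas} and Remark \ref{FP1}(a), $T$ is a contraction of $S_{W}(X)$ into itself. Let $w$ be its fixed point. Iterating $w\leq C+\alpha Qw$ gives
\[
w(x)\leq E_{x}^{\pi}\sum_{k=0}^{n-1}\alpha^{k}C(x_{k},a_{k})+\gamma^{n}\|w\|_{W}W(x)
\]
for all $\pi$, $x$ and $n$, so $w\leq V_{\ast}$. Given $\varepsilon>0$, Proposition \ref{meas}(c) provides $g\in\mathbb{F}$ with $T_{g}w\leq w+\varepsilon W$. Iteration yields $V_{\ast}\leq V_{g}\leq w+\varepsilon(1-\gamma)^{-1}W$. Therefore $w=V_{\ast}$.
\end{proof}

\medskip
The smoothing step is based on the following notion. Let $v\in B_{W}(X)$ and let $\mathcal{H}\subset B_{W}(X)$ be nonempty and finite. A function $u\in S_{W}(X)$ is an \emph{envelope of $v$ relative to $\mathcal{H}$} if $u\geq v$ and, for all $h\in\mathcal{H}$, $c\geq0$ and $w\in S_{W}(X)$,
\begin{equation}
v\leq w\leq h+cW\quad\Longrightarrow\quad u\leq h+cW. \label{env}
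\end{equation}
In other words, among the majorants of $v$ in $S_{W}(X)$, the function $u$ minimizes $\|(u-h)^{+}\|_{W}$ simultaneously for all $h\in\mathcal{H}$. Existence follows by the argument commonly used for essential infima.

\begin{lemma}
\label{exist}Every $v\in B_{W}(X)$ has an envelope $u$ relative to $\mathcal{H}$. If $v\in\mathcal{H}$ and $v$ is lower semianalytic, then $u=v$.
\end{lemma}

\begin{proof}
The set $\mathcal{M}:=\{w\in S_{W}(X):w\geq v\}$ contains $\|v\|_{W}W$. For $h\in\mathcal{H}$ let $d_{h}:=\inf_{w\in\mathcal{M}}\|(w-h)^{+}\|_{W}$, and for $k\in\mathbb{N}$ pick $w_{h,k}\in\mathcal{M}$ with $w_{h,k}\leq h+(d_{h}+1/k)W$. By Proposition \ref{meas}(a), $u:=\inf_{h,k}w_{h,k}$ belongs to $\mathcal{M}$. Moreover, $u\leq h+d_{h}W$ for every $h\in\mathcal{H}$, which gives (\ref{env}). For the last assertion take $w=h=v$ and $c=0$ in (\ref{env}).
\end{proof}

\section{The policy iteration algorithm}

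Condition \ref{GC} is in force throughout this section. Fix tolerances $\varepsilon_{n}\geq0$, $n\in\mathbb{N}_{0}$. The algorithm is the following.

\begin{description}
\item[Initial step.] Take any $f_{0}\in\mathbb{F}$ and put $n:=0$.

\item[Evaluation step.] Compute $v_{n}:=V_{f_{n}}$, the solution in $B_{W}(X)$ of $v=T_{f_{n}}v$.

\item[Smoothing step.] Take an envelope $u_{n}$ of $v_{n}$ relative to $\{v_{0},\ldots,v_{n}\}$.

\item[Improvement step.] Take $f_{n+1}\in\mathbb{F}$ such that
\begin{equation}
T_{f_{n+1}}v_{n}\leq\min\{v_{n},\,Tu_{n}+\varepsilon_{n}W\}. \label{imp}
\end{equation}
Increase $n$ by one and return to the evaluation step.
\end{description}

When $v_{n}$ is lower semianalytic, $u_{n}=v_{n}$ and (\ref{imp}) is the usual improvement step with tolerance $\varepsilon_{n}$, as in \cite[Section 5.2]{WLH}. In general the step is carried out by one minimization, followed by Howard's rule of keeping the old action unless the new one is better.

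\begin{lemma}
\label{L1}Suppose that $\varepsilon_{n}>0$, or that the infimum defining $Tu_{n}(x)$ is attained for every $x$. Then there is $g\in\mathbb{F}$ with $T_{g}u_{n}\leq Tu_{n}+\varepsilon_{n}W$. For any such $g$, the policy
\[
f_{n+1}(x):=\left\{
\begin{array}{ll}
g(x) & \text{if }T_{g}v_{n}(x)<v_{n}(x),\\
f_{n}(x) & \text{otherwise,}
\end{array}\right.
\]
belongs to $\mathbb{F}$ and satisfies (\ref{imp}).
\end{lemma}

\begin{proof}
Since $u_{n}\in S_{W}(X)$ and $W\geq1$, the selector $g$ exists by Proposition \ref{meas}. The set $\{T_{g}v_{n}<v_{n}\}$ is universally measurable, so $f_{n+1}\in\mathbb{F}$. Finally, $T_{f_{n}}v_{n}=v_{n}$ implies $T_{f_{n+1}}v_{n}=\min\{v_{n},T_{g}v_{n}\}$, and $T_{g}v_{n}\leq T_{g}u_{n}$ because $v_{n}\leq u_{n}$.
\end{proof}

\medskip
Thus, with positive tolerances, the algorithm can always be continued. Some tolerance is needed because minimizers may not exist. For the convergence analysis put
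\[
\delta_{n}:=\|v_{n}-V_{\ast}\|_{W},\qquad\eta_{n}:=\|u_{n}-v_{n}\|_{W},\qquad e_{n,m}:=\sum_{i=0}^{m-1}\gamma^{m-1-i}\varepsilon_{n+i},
\]
with $e_{n,0}:=0$.

\begin{theorem}
\label{PIA}Suppose that Condition \ref{GC} holds. Every sequence $\{f_{n}\}$ generated by the algorithm satisfies, for all $n\in\mathbb{N}_{0}$ and $m\in\mathbb{N}$:

(a) $V_{\ast}\leq v_{n+1}\leq\min\{v_{n},Tu_{n}+\varepsilon_{n}W\}$;

(b) $\eta_{n}\leq\delta_{n}$ and $v_{n+m}\leq Tv_{n}+(\gamma^{m}\eta_{n}+e_{n,m})W$; hence
\begin{equation}
\delta_{n+m}\leq\gamma\delta_{n}+\gamma^{m}\eta_{n}+e_{n,m}\leq(\gamma+\gamma^{m})\delta_{n}+e_{n,m}; \label{main}
\end{equation}

(c) $\delta_{n}\leq(1-\gamma)^{-2}(\|v_{n}-v_{n+1}\|_{W}+\varepsilon_{n})$; in particular, $f_{n}$ is optimal if $\varepsilon_{n}=0$ and $v_{n+1}=v_{n}$;

(d) if $\varepsilon_{n}\rightarrow0$, then $v_{n}$, $u_{n}$ and $Tu_{n}$ converge to $V_{\ast}$ in the $W$-norm.
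\end{theorem}

\begin{proof}
(a) By (\ref{imp}) and Remark \ref{FP1}(c), $v_{n+1}\leq T_{f_{n+1}}v_{n}$. Now use (\ref{imp}) again.

(b) By Theorem \ref{FP2}, the function $V_{\ast}+\delta_{n}W$ belongs to $S_{W}(X)$, and
\[
v_{n}\leq V_{\ast}+\delta_{n}W\leq v_{n}+\delta_{n}W.
\]
So (\ref{env}) gives $u_{n}\leq v_{n}+\delta_{n}W$, that is, $\eta_{n}\leq\delta_{n}$.

Fix $n$ and put $c_{k}:=\gamma^{k}\eta_{n}+e_{n,k}$, so that $c_{k+1}=\gamma c_{k}+\varepsilon_{n+k}$. The key point is that
\begin{equation}
u_{n+k}\leq v_{n}+c_{k}W\qquad\forall k\in\mathbb{N}_{0}. \label{key}
\end{equation}
For $k=0$ this is the definition of $\eta_{n}$. Assume it for some $k$, and let $w:=Tu_{n+k}+\varepsilon_{n+k}W$, which belongs to $S_{W}(X)$. Part (a) and Remark \ref{FP1}(a),(b) give
\begin{equation}
v_{n+k+1}\leq w\leq Tv_{n}+c_{k+1}W\leq v_{n}+c_{k+1}W. \label{chain}
\end{equation}
Now $u_{n+k+1}$ is an envelope of $v_{n+k+1}$ relative to a set that contains $v_{n}$. Hence (\ref{env}) yields $u_{n+k+1}\leq v_{n}+c_{k+1}W$, and (\ref{key}) follows by induction.

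Taking $k=m-1$ in (\ref{chain}) gives $v_{n+m}\leq Tv_{n}+c_{m}W$. Since $v_{n}\leq V_{\ast}+\delta_{n}W$ and $TV_{\ast}=V_{\ast}$,
\begin{equation}
Tv_{n}\leq V_{\ast}+\gamma\delta_{n}W. \label{Tv}
\end{equation}
These two inequalities prove (\ref{main}).

(c) Let $r:=\|v_{n}-v_{n+1}\|_{W}+\varepsilon_{n}$. By part (a),
\[
v_{n}\leq Tu_{n}+rW\leq Tv_{n}+(\gamma\eta_{n}+r)W\leq v_{n}+(\gamma\eta_{n}+r)W.
\]
Since $Tu_{n}+rW\in S_{W}(X)$, property (\ref{env}) implies $\eta_{n}\leq\gamma\eta_{n}+r$. Thus $\gamma\eta_{n}+r\leq r/(1-\gamma)$. The same chain of inequalities and (\ref{Tv}) then give $\delta_{n}\leq\gamma\delta_{n}+r/(1-\gamma)$.

(d) By part (a), $\delta_{n}$ decreases to some $\delta\geq0$. Choose $m$ with $\gamma+\gamma^{m}<1$ and let $n\rightarrow\infty$ in (\ref{main}). This gives $\delta\leq(\gamma+\gamma^{m})\delta$, so $\delta=0$. Finally, $\|Tu_{n}-V_{\ast}\|_{W}\leq\|u_{n}-V_{\ast}\|_{W}\leq2\delta_{n}$.
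\end{proof}

\medskip
To state the rate of convergence, define
\begin{equation}
\rho:=\min_{m\in\mathbb{N}}(\gamma+\gamma^{m})^{1/m}. \label{rho}
\end{equation}
The terms in (\ref{rho}) exceed $\gamma$, tend to $1$, and are smaller than $1$ for large $m$. Hence the minimum is attained and $\gamma<\rho<1$.

\begin{corollary}
\label{LC}Suppose that Condition \ref{GC} holds and $E:=\sum_{j\geq0}\gamma^{-j-1}\varepsilon_{j}<\infty$.

(a) Every sequence generated by the algorithm satisfies
\[
\|v_{n}-V_{\ast}\|_{W}\leq\gamma^{-1}(\delta_{0}+E)\rho^{n}\qquad\forall n\in\mathbb{N}_{0}.
\]

(b) If, for each $n\geq1$, $u_{n}$ is chosen as an envelope of $v_{n}$ relative to the larger set $\{v_{0},\ldots,v_{n},Tu_{n-1}\}$, then
\[
\|v_{n}-V_{\ast}\|_{W}\leq(2\delta_{0}+E)\gamma^{n}\qquad\forall n\in\mathbb{N}_{0}.
\]
\end{corollary}

\begin{proof}
(a) Let $m$ attain the minimum in (\ref{rho}). Since $\gamma<\rho$, inequality (\ref{main}) implies
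\[
\rho^{-(n+m)}\delta_{n+m}\leq\rho^{-n}\delta_{n}+\sum_{j=n}^{n+m-1}\rho^{-j-1}\varepsilon_{j}.
\]
Therefore $\delta_{qm}\leq(\delta_{0}+E)\rho^{qm}$ for all $q\in\mathbb{N}_{0}$. If $qm\leq n<(q+1)m$, then $\delta_{n}\leq\delta_{qm}$ and $\rho^{qm}\leq\rho^{n}/\rho^{m}\leq\rho^{n}/\gamma$.

(b) By Theorem \ref{PIA}(a) and (\ref{env}) with $h=Tu_{n-1}$,
\[
V_{\ast}\leq v_{n}\leq u_{n}\leq Tu_{n-1}+\varepsilon_{n-1}W.
\]
Thus $\delta_{n}\leq\|u_{n}-V_{\ast}\|_{W}\leq\gamma\|u_{n-1}-V_{\ast}\|_{W}+\varepsilon_{n-1}$. Iterate, and use $\|u_{0}-V_{\ast}\|_{W}\leq2\delta_{0}$.
\end{proof}

\medskip
The variant in part (b) needs no additional minimization, since $Tu_{n-1}$ is found in the preceding improvement step. It does borrow an element of value iteration, in the spirit of \cite{Yu15}, which the basic algorithm avoids.

\begin{remark}
(a) The proof of Theorem \ref{PIA} uses (\ref{imp}) only through part (a). Under the conditions of \cite{VL}, the algorithm of that paper produces Borel cost functions with $v_{n+1}\leq\min\{v_{n},Tv_{n}\}$ \cite[Theorem 4.2(a)]{VL}. So part (a) holds for them with $u_{n}=v_{n}$ and $\varepsilon_{n}=0$. Then $\eta_{n}=0$, and (\ref{main}) with $m=1$ is the estimate $\delta_{n+1}\leq\gamma\delta_{n}$ of \cite[Corollary 4.3]{VL}.

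(b) Given a probability measure $\mu$ on $X$, the envelope can be taken equal to $v_{n}$ $\mu$-almost everywhere. Indeed, $v_{n}$ is Borel on a Borel set $B$ with $\mu(B)=1$, and $u_{n}$ may be replaced by $v_{n}$ on $B$. If every $Q(\cdot|x,a)$ is absolutely continuous with respect to $\mu$, this choice gives $Tu_{n}=Tv_{n}$, and the algorithm is the standard one.

(c) Improving on an approximation of $v_{n}$ is also the idea of approximate policy iteration \cite[Section 6.2]{BT}. The usual bounds there leave an error proportional to the approximation error. Here (\ref{key}) shows that the excess over each fixed $v_{n}$ decays geometrically at the later stages, up to the tolerances.
\end{remark}

\section{Sharpness of the convergence results}

In this section $W\equiv1$ and $\alpha=\gamma$. Fix a set $D\subset[0,1]$ that is coanalytic but not analytic \cite[Section 14]{Kechris}; it is universally measurable. The first observation is that the earlier cost functions cannot simply be left out of the smoothing step.

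\begin{remark}
\label{memory}Let $\gamma\geq1/2$. The states are the pairs $(j,y)$, with $j\in\mathbb{N}_{0}\cup\{\infty\}$ and $y\in[0,1]$, together with a cost-free absorbing state $o$. At $(j,y)$ one may wait there at no cost, or pay $1$ and move to $o$. Thus $V_{\ast}=0$. Let $f_{n}$ wait exactly on
\[
G_{n}:=\{o\}\cup\{(j,y):j<n\}\cup(\{n\}\times D).
\]
Then $v_{n}$ is $0$ on $G_{n}$ and $1$ elsewhere. Put $u_{n}(o):=0$, $u_{n}(j,y):=1$ for $j\leq n$, and $u_{n}(j,y):=2$ for $j>n$, so that $v_{n}\leq u_{n}\leq v_{n}+1$. If $v_{n}\leq w\leq v_{n}+c$ with $c<1$, then $\{w<1\}=G_{n}$, which is not analytic. Hence $u_{n}$ is an envelope of $v_{n}$ relative to $\{v_{n}\}$. Moreover, $Tu_{n}(j,y)$ equals $\gamma$ for $j\leq n$ and $1$ for $j>n$, so (\ref{imp}) holds with $\varepsilon_{n}=0$. Nevertheless, $v_{n}(\infty,y)=1$ for all $n$.
\end{remark}

Now consider arbitrary ways of using the past. A \emph{smoothing rule} on $X$ is any map $\Phi$ that assigns to each finite sequence $(v_{0},\ldots,v_{n})$ of bounded universally measurable functions a bounded lower semianalytic function $\Phi(v_{0},\ldots,v_{n})\geq v_{n}$. Choosing envelopes gives such a rule, and by Corollary \ref{LC}(a) it guarantees the rate $\rho$.

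\begin{theorem}
\label{sharp}For each $\gamma\in(0,1)$ there is a Borel space $X$ with the following property. For every smoothing rule $\Phi$ on $X$ there are a deterministic model on $X$, with Borel data, bounded costs and discount factor $\gamma$, a state $z$, and policies $f_{n}\in\mathbb{F}$ such that:

(a) inequality (\ref{imp}) holds for all $n$, with $v_{n}=V_{f_{n}}$, $u_{n}=\Phi(v_{0},\ldots,v_{n})$ and $\varepsilon_{n}=0$;

(b) $v_{n}(z)-V_{\ast}(z)=\rho^{n}$ for all $n\in\mathbb{N}_{0}$.
\end{theorem}

\begin{proof}
The functions $v_{n}$ are constructed first, together with states at which $\Phi$ must overestimate them. The model and the policies are defined afterwards.

\emph{Step 1: the state space.} Let $R$ be the countable field generated by $\gamma$ and $\rho$. Let $\mathbb{L}$ be the countable set, with the discrete topology, formed by the sequence $\ell^{\ast}:=(1,\rho,\rho^{2},\ldots)$ and the sequences
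\[
\ell^{n,t}:=(1,\rho,\ldots,\rho^{n-1},t,0,0,\ldots),\qquad n\in\mathbb{N}_{0},\ t\in R\cap[0,\rho^{n}].
\]
Indices start at $0$, so $t$ is the entry with index $n$. Every $\ell\in\mathbb{L}$ is nonincreasing, with $0\leq\ell_{i}\leq\rho^{i}$. Define
\[
p_{n}(\ell):=\min_{0\leq i\leq n}(\ell_{i}+\gamma^{n-i}\rho^{i}),
\]
and set $\ell_{\infty}=p_{\infty}(\ell)=\rho^{\infty}:=0$. Then $p_{n}(\ell)$ is nonincreasing in $n$, and
\begin{equation}
\ell_{n}\leq p_{n}(\ell)\leq\ell_{n}+\rho^{n}\leq2. \label{p}
\end{equation}
Put $X:=\mathbb{L}\times[0,1]^{\mathbb{N}_{0}}$.

\emph{Step 2: the functions $v_{n}$.} For each $\ell\in\mathbb{L}$, a sequence $y^{\ell}\in D^{\mathbb{N}_{0}}$ will be chosen recursively. For $x=(\ell,y)$ write
\[
\sigma:=\inf\{i:y_{i}\neq y_{i}^{\ell}\},\qquad\tau:=\inf\{i:y_{i}\notin D\},
\]
with $\inf\emptyset=\infty$. Note that $\sigma\leq\tau$. Define
\[
v_{n}(x):=\left\{
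\begin{array}{ll}
\ell_{\sigma} & \text{if }\sigma<n,\\
\max\{\ell_{n},p_{\tau}(\ell)\} & \text{if }\sigma\geq n.
\end{array}\right.
\]
This function is universally measurable, takes values in $R\cap[0,2]$, and involves only the entries $y_{i}^{\ell}$ with $i<n$.

Suppose that these entries have been chosen for all $\ell$. Then $u_{n}:=\Phi(v_{0},\ldots,v_{n})$ is determined. For fixed $\ell$, the set
\[
B:=\{y:y_{i}=y_{i}^{\ell}\text{ for all }i<n,\ u_{n}(\ell,y)<p_{n}(\ell)\}
\]
is analytic, and so is its projection $B^{\prime}$ on the coordinate $y_{n}$. If $y_{i}=y_{i}^{\ell}$ for $i<n$ and $y_{n}\notin D$, then $\tau=n$ and $u_{n}(\ell,y)\geq v_{n}(\ell,y)=p_{n}(\ell)$. Hence $B^{\prime}\subset D$. Since $D$ is not analytic, one can choose $y_{n}^{\ell}\in D\setminus B^{\prime}$. This completes the recursion.

At the states $z_{\ell}:=(\ell,y^{\ell})$ one has $\sigma=\tau=\infty$. Consequently,
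\begin{equation}
v_{n}(z_{\ell})=\ell_{n}\quad\text{and}\quad u_{n}(z_{\ell})\geq p_{n}(\ell)\qquad\forall n\in\mathbb{N}_{0},\ \ell\in\mathbb{L}. \label{hidden}
\end{equation}

\emph{Step 3: the model.} For $x=(\ell,y)$ let $\lambda_{i}:=\ell_{\min\{i,\sigma\}}$. This sequence is nonincreasing and bounded below by $\ell_{\sigma}$. Put
\[
b_{k}(x):=\min\Big\{\ell_{\sigma}+\rho^{k+1},\ \min_{0\leq i\leq k}(\lambda_{i}+\gamma^{k+1-i}\rho^{i})\Big\},\qquad k\in\mathbb{N}_{0}.
\]
Let $A:=[0,2]\times\mathbb{L}$. The action $(c,\ell^{\prime})$ costs $c$ and leads to $z_{\ell^{\prime}}$. The admissible sets are
\[
A(x):=\{(c,\ell^{\prime})\in A:c+\gamma p_{k}(\ell^{\prime})\geq b_{k}(x)\text{ for all }k\in\mathbb{N}_{0}\}.
\]
They are nonempty because $b_{k}\leq2$, and $\mathbb{K}$ is Borel because each $b_{k}$ is Borel. By (\ref{hidden}),
\begin{equation}
Tu_{n}\geq b_{n}\qquad\forall n\in\mathbb{N}_{0}. \label{Tu}
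\end{equation}

Next let $w_{n}:=\min\{v_{n},b_{n}\}$. The claim is that, at every state,
\begin{equation}
\lambda_{n}\leq v_{n},\qquad\min\{\lambda_{n},\ell_{\sigma}+\rho^{n+1}\}\leq w_{n},\qquad v_{n+1}\leq w_{n}. \label{three}
\end{equation}
The first inequality, and also $v_{n+1}\leq v_{n}$, are read off from the definition of $v_{n}$. The second follows from the first and from $\lambda_{i}\geq\lambda_{n}$ for $i\leq n$. It remains to show that $v_{n+1}\leq b_{n}$. If $\sigma\leq n$, then $v_{n+1}=\ell_{\sigma}\leq b_{n}$. If $\sigma\geq n+1$, then $\tau\geq n+1$, and (\ref{p}) gives
\[
v_{n+1}\leq p_{n+1}(\ell)\leq\lambda_{i}+\gamma^{n+1-i}\rho^{i}\qquad\text{for }i\leq n.
\]
In this case also $\ell_{n+1}\leq\rho^{n+1}$ and $p_{\tau}(\ell)\leq p_{\sigma}(\ell)\leq\ell_{\sigma}+\rho^{n+1}$, so $v_{n+1}\leq\ell_{\sigma}+\rho^{n+1}$. This proves (\ref{three}).

\emph{Step 4: the policies.} Put $f_{0}(x):=(v_{0}(x),\ell^{0,0})$ and
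\[
f_{n+1}(x):=(c,\ell^{n,t}),\qquad c:=v_{n+1}(x),\quad t:=\min\{\rho^{n},(w_{n}(x)-c)/\gamma\}.
\]
By (\ref{three}), $t\in R\cap[0,\rho^{n}]$. These maps are universally measurable, since they depend on $x$ only through $(\ell,\sigma,\tau)$. An action $(c,\ell^{\prime})$ is admissible at $x$ exactly when
\begin{equation}
c+\gamma\ell_{i}^{\prime}+\gamma^{k+1-i}\rho^{i}\geq b_{k}(x)\qquad\text{for all }0\leq i\leq k. \label{adm}
\end{equation}
For $f_{0}(x)$ this holds because $v_{0}(x)\geq\lambda_{0}\geq\lambda_{i}$. For $f_{n+1}(x)$, note that $c\geq\lambda_{n+1}\geq\ell_{\sigma}$, and distinguish three cases.

\begin{itemize}
\item Suppose $i<n$, or $i=n$ and $t=\rho^{n}$. Then $\ell_{i}^{\prime}=\rho^{i}$. By (\ref{rho}), the left side of (\ref{adm}) satisfies
\[
c+\rho^{i}(\gamma+\gamma^{k+1-i})\geq\ell_{\sigma}+\rho^{k+1}\geq b_{k}(x).
\]

\item Suppose $i=n$ and $t<\rho^{n}$. Then $c+\gamma\ell_{i}^{\prime}=w_{n}(x)$. By (\ref{three}) and $k\geq n$, the left side is at least
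\[
\min\{\lambda_{n}+\gamma^{k+1-n}\rho^{n},\ \ell_{\sigma}+\rho^{k+1}\}\geq b_{k}(x).
\]

\item Suppose $i>n$. Then $c\geq\lambda_{i}$, and the left side is at least $\lambda_{i}+\gamma^{k+1-i}\rho^{i}\geq b_{k}(x)$.
\end{itemize}
Thus $f_{n}\in\mathbb{F}$ for all $n$.

The action $f_{n}(x)$ costs $v_{n}(x)$ and leads to a state where $v_{n}$ vanishes, by (\ref{hidden}). Hence $T_{f_{n}}v_{n}=v_{n}$, that is, $v_{n}=V_{f_{n}}$. Moreover, (\ref{hidden}) and (\ref{Tu}) give
\[
T_{f_{n+1}}v_{n}(x)=c+\gamma t\leq w_{n}(x)\leq\min\{v_{n}(x),Tu_{n}(x)\},
\]
which proves (a). Finally, take $z:=z_{\ell^{\ast}}$. Then $0\leq V_{\ast}(z)\leq v_{n}(z)=\rho^{n}$ for all $n$, so $V_{\ast}(z)=0$, and (b) follows.
\end{proof}

\begin{remark}
(a) Theorem \ref{sharp} concerns the improvement step as stated, which accepts any policy satisfying (\ref{imp}). The policies in the proof need not be those constructed in Lemma \ref{L1}, and no lower bound is claimed for that particular construction.

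(b) For $\gamma\leq1/3$ one has $\rho=2\gamma$, because $(2^{m}-1)\gamma^{m-1}\leq1$ for all $m\in\mathbb{N}$. At the other end,
\[
1-\rho\sim\frac{(1-\gamma)^{2}}{L}\quad\text{as }\gamma\uparrow1,\qquad L:=\log\frac{1}{1-\gamma}.
\]
Indeed, $\gamma+\gamma^{m}<1$ forces $m>L/\log(1/\gamma)$, so $\log(1/\rho)\leq\log^{2}(1/\gamma)/L$. The least $m$ with $\gamma^{m}\leq(1-\gamma)/L$ attains this bound asymptotically.
\end{remark}

\end{document}
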